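# The memory–accuracy trade-off of infinite horizon minimax observers for linear DAEs with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a scalar linear function of the state of a stationary linear differential-algebraic equation (DAE) whose noise stays in a symmetric convex body. We assume only that the asymptotic minimax error is finite. Let $n$ be the rank of the leading matrix and let $K\ge2$. We prove that some stable LTI observer of order at most $(2n)^C\exp(Cn\log K/K^2)$ is within a factor $K$ of the minimax error. Conversely, for $n\ge CK^2\log^2K$ we construct a stable $n$-state system for which every observer with this accuracy, even a nonlinear time-varying one, must retain $\exp(cn/(K^2\log K))$ bits about the past. Here $C,c>0$ are absolute constants. In particular, the best factor that polynomial memory can guarantee is $\sqrt n$, up to a factor $O(\log n)$.

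## I. Introduction

Let the state $x$ and the output $y$ obey the DAE

$$
\frac{d(Fx)}{dt}=Ax(t)+f(t),\qquad y(t)=Hx(t)+\eta(t),\tag{1}
$$

where $F,A,H$ are real matrices of compatible sizes. The pencil $sF-A$ may be singular or rectangular. We put $n=\operatorname{rank}F\ge1$ and wish to estimate $\ell^Tx(t)$ from past outputs.

For noise of bounded energy and linear functions of $Fx$, Zhuk and Petreczky [1], [2] showed that two requirements can be met together, whenever the minimax error is finite:

1. the observer has the least possible asymptotic worst-case error;
2. it is a stable LTI system, with at most $n$ states.

We bound the noise at each instant instead: $(f(t),\eta(t))\in W$. Our question is how much of the first requirement must then be given up for a given amount of memory.

**Motivation.** Pointwise bounds are the basic model of guaranteed state estimation. Exact methods propagate the set of states compatible with the data [3], [4], and its description can grow with time. Practical methods use a description of fixed size, usually an ellipsoid [5]–[7], and lose accuracy. One would like to know how much of this loss is unavoidable. This requires both a construction valid for all systems and an obstruction valid for all observers.

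**Contribution of the paper.** Consider the worst system with $\operatorname{rank}F\le n$ and finite minimax error. For $K\ge2$ and $n\ge CK^2\log^2K$, we show that the memory needed to come within a factor $K$ of that error satisfies

$$
\frac{c\,n}{K^2\log K}\ \le\ \log(\text{memory})\ \le\ \frac{C\,n\log K}{K^2}.
$$

This holds both for the order of LTI observers and for the number of bits retained by arbitrary observers (Definition 2).

The upper bound does not depend on the coefficients, the time scales, the stability margins, the number of sensors or the shape of $W$. Its proof follows [1] in passing to a dual DAE and representing its solutions by an LTI system. The new ingredient is a finite rank operator that almost commutes with this LTI system. The lower bound uses a chain of oscillator banks in which each link doubles the error caused by forgetting.

**Related work.** The energy-bounded problem of [1] was completed in [2], which also shows that the resulting observer has a bounded error under bounded noise. Non-ellipsoidal bounds and suboptimal observers for DAEs appear in [8]. With unlimited memory, linear estimates of scalar quantities are minimax [9].

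In the closely related $L^1$ control problem, optimal compensators can be irrational [10]. In discrete time their order can be arbitrarily large for first order plants [11]. The comparison of peak and $H^\infty$ gains [12], [13] shows that an $H^\infty$ design loses at most a factor of order $n$, times a constant depending on $W$. We obtain $\sqrt n+\varepsilon$ with polynomial order and no such constant. We know of no earlier determination of the trade-off above.

Two of our tools have precedents. Lemma 3 is a half-line version of the interpolating kernels of Bożejko and Pełczyński [14] and Bourgain [15], proved by Barvinok's device of taking powers [16]. Nearly orthogonal vectors are a standard source of exponential space bounds in geometric streaming [17]. There the vectors belong to the input, whereas our observer knows the whole time-invariant model in advance.

**Outline of the paper.** Section II defines errors and memory. Section III states and proves the results. Three auxiliary proofs are in the Appendix.

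### A. Notation

The letters $C,c$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the total variation of a measure. For a function this is its $L^1$ norm. The Dirac measure at $t$ is $\delta_t$, and $\hat h$ is the Laplace transform of $h$. Functions on $[0,\infty)$ are extended by zero to the left.

An *exponential polynomial of order at most $r$* is a function on $[0,\infty)$, possibly vector-valued, annihilated by $P(d/dt)$ for a real Hurwitz polynomial $P$ of degree at most $r$. A family has order at most $r$ if one $P$ serves for all its members.

## II. Problem statement

Let $W$ be a compact convex set with non-empty interior and $W=-W$. Fix $\ell\ne0$.

A trajectory of (1) on $[0,t]$ consists of everywhere defined integrable functions such that $Fx$ is absolutely continuous and the differential equation holds almost everywhere. It is *admissible* if $|Fx(0)|\le1$ and, at every instant,

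$$
Ax+f\in\operatorname{im}F,\qquad y=Hx+\eta,\qquad w:=(f,\eta)\in W .
$$

**Definition 1 (Observers).** An observer $\mathcal O$ is any family of maps $\mathcal O_t$, $t\ge0$, from integrable output-valued functions on $[0,t]$ to $\mathbb R$. Its error and the minimax error are

$$
\sigma(\mathcal O)=\limsup_{t\to\infty}\ \sup|\ell^Tx(t)-\mathcal O_t(y)|,\qquad \sigma^*=\inf_{\mathcal O}\sigma(\mathcal O),
$$

where the supremum is over admissible trajectories on $[0,t]$. The observer is *$K$-optimal* if $\sigma(\mathcal O)\le K\sigma^*$. It is *linear of order $r$* if

$$
\dot s=A_os+B_oy,\quad s(0)=0\in\mathbb R^r,\qquad \mathcal O_t(y)=C_os(t)+D_oy(t),
$$

with possibly time-varying matrices. It is *stable LTI* if the matrices are constant and $A_o$ is Hurwitz.

Unlike [1], we do not square the error, and we allow the direct term $D_o$.

A single real number can encode any amount of data. For general observers we therefore count the pasts that the observer tells apart, at finite range and finite resolution.

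**Definition 2 (Memory).** Let $0<\sigma^*<\infty$ and $\rho\ge1$. A *record* is a measurable function $y$ on an interval such that $(0,y(s))\in\rho W$ for all $s$. Concatenation is denoted by a dot. For records $y,y'$ on $[0,t)$ put

$$
\operatorname{dist}(y,y')=\sup_{T\ge t}\ \sup_z|\mathcal O_T(y\cdot z)-\mathcal O_T(y'\cdot z)|,
$$

where $z$ runs over the records on $[t,T]$. Let $N_t$ be the least number of classes of diameter at most $\sigma^*/\rho$ into which the records on $[0,t)$ can be partitioned. Define

$$
\operatorname{mem}_\rho(\mathcal O)=\limsup_{t\to\infty,\ t\in\mathbb N}\log_2N_t .
$$

The function $\operatorname{dist}$ satisfies the triangle inequality. It does not increase when the same record is appended to both arguments.

An observer that summarizes the past in $B$ bits at each integer time has $\operatorname{mem}_\rho\le B$ for every $\rho$. It may use the model, a clock and unlimited computation free of charge. Linear observers are covered by the next lemma.

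**Lemma 1.** A $K$-optimal linear observer of order $r$ has $\operatorname{mem}_\rho\le r\log_2(1+8K\rho^2)$.

*Proof.* If $y$ is a record, then $y/\rho$ is an admissible output for $x=0$. Hence $|\mathcal O_T(y)|\le2K\rho\sigma^*$ for all records once $T$ is large. For large $t$, the map $y\mapsto(\mathcal O_T(y\cdot0))_{T\ge t}$ thus sends the records on $[0,t)$ into a ball of radius $2K\rho\sigma^*$ in a space of dimension at most $r$. The supremum norm of this space induces $\operatorname{dist}$. By the usual volume bound, $(1+8K\rho^2)^r$ balls of radius $\sigma^*/(2\rho)$ cover that ball. ∎

**Problem 1.** How large must the order, or the memory, of a $K$-optimal observer be, in terms of $n$ and $K$?

## III. Main results

For an integer $d\ge1$ put

$$
\Delta=\binom{n+d-1}{d},\qquad K_d=\Delta^{1/(2d)} .
$$

Thus $K_1=\sqrt n$, and $K_d\to1$ as $d\to\infty$.

**Theorem 1 (Observers of low order).** Assume $\sigma^*<\infty$.

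(a) For every $d\ge1$ and $\varepsilon\in(0,1]$ there is a $(K_d+\varepsilon)$-optimal stable LTI observer of order at most $(2nd\Delta/\varepsilon)^C$.

(b) For every $K\ge2$ there is a $K$-optimal stable LTI observer of order at most $(2n)^C\exp(Cn\log K/K^2)$.

**Theorem 2 (Necessary memory).** Let $K\ge2$ and $n\ge CK^2\log^2K$. There are a system (1) with $F=I_n$, $A$ Hurwitz and $O(\log K)$ outputs, an ellipsoid $W$ and a vector $\ell$, with $0<\sigma^*<\infty$, such that every $K$-optimal observer satisfies

$$
\operatorname{mem}_{60K}(\mathcal O)\ge\exp\Big(\frac{cn}{K^2\log K}\Big).
$$

The same lower bound holds for the order of every $K$-optimal linear observer.

**Corollary 1 (The trade-off).** Consider all systems with $\operatorname{rank}F\le n$ and $\sigma^*<\infty$. Let $\mathsf R(n,K)$ be the supremum, over these systems, of the least order of a $K$-optimal stable LTI observer. Define $\mathsf M(n,K)$ likewise, using $\operatorname{mem}_{60K}$ and all $K$-optimal observers.

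(a) If $K\ge2$ and $n\ge CK^2\log^2K$, then $\log\mathsf R$ and $\log\mathsf M$ both lie between $cn/(K^2\log K)$ and $Cn\log K/K^2$.

(b) For $K=\sqrt n+1$, both $\mathsf R$ and $\mathsf M$ are at most $(2n)^C$. For every $a>0$ there is $c_a>0$ such that both exceed $n^a$ when $K=c_a\sqrt n/\log n$ and $n$ is large.

*Proof.* Combine the theorems with Lemma 1. For (a), note that $\log n=\log(n/K^2)+2\log K\le Cn\log K/K^2$ in the stated range. For the first claim of (b), take $d=1$. ∎

We prove Theorem 1 in §§A–D and Theorem 2 in §E.

### A. Dual control problem

Put

$$
E=\begin{bmatrix}F\\0\end{bmatrix},\qquad G=\begin{bmatrix}A\\H\end{bmatrix},\qquad \bar y=\begin{bmatrix}0\\y\end{bmatrix},
$$

so that (1) reads $(Ex)'-Gx=w-\bar y$. Let $|v|_*=\max_{w\in W}v^Tw$, and let $\|\cdot\|_*$ be the total variation taken in this norm. The dual problem is to minimize $\|v\|_*$ over the vector measures $v$ on $[0,\infty)$ that satisfy

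$$
(E^Tv)'=G^Tv+\ell\,\delta_0\tag{2}
$$

as distributions on $\mathbb R$. The following is the form of the duality principle of [1], [8] that we need.

**Proposition 1 (Duality).**

(a) If $\sigma^*<\infty$, then (2) has a solution with $\|v\|_*\le\sigma^*$. In particular, $\sigma^*>0$.

(b) Let $v_\circ$ be a vector and $u$ an exponential polynomial of order at most $r$ such that

$$
E^Tv_\circ=0,\qquad E^Tu(0)=G^Tv_\circ+\ell,\qquad E^T\dot u=G^Tu .\tag{3}
$$

Then

$$
\mathcal O_t(y)=-v_\circ^T\bar y(t)-\int_0^tu(t-s)^T\bar y(s)\,ds\tag{4}
$$

is a stable LTI observer of order at most $r$, and $\sigma(\mathcal O)\le|v_\circ|_*+\|u\|_*$.

*Proof.* (a) For a smooth compactly supported $x$ on $\mathbb R$, put $w_x=(Ex)'-Gx$. Suppose $w_x(t)\in W$ for all $t\le0$. For large $T$, both $\pm x(\cdot-T)$ are admissible on $[0,T]$ with output zero. Hence $|\ell^Tx(0)|\le\sigma^*$.

By homogeneity, $w_x(-\,\cdot)|_{[0,\infty)}\mapsto\ell^Tx(0)$ is a well defined functional on a subspace of $C_0[0,\infty)$. Its norm is at most $\sigma^*$ when values are measured in the norm with unit ball $W$. The Hahn–Banach and Riesz theorems give a measure $v$ with $\|v\|_*\le\sigma^*$ and $\ell^Tx(0)=\int w_x(-t)^Tv(dt)$ for all $x$. This is (2) tested against $x(-\,\cdot)$. Since $\ell\ne0$, we have $v\ne0$.

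(b) The transfer function of (4) is a row with a common Hurwitz denominator of degree at most $r$. It therefore has a stable realization with at most $r$ states.

Along an admissible trajectory put $e=w-\bar y$. Integration by parts and (3) give

$$
\int_0^tu(t-s)^Te(s)\,ds=u(0)^TEx(t)-u(t)^TEx(0).
$$

Also $v_\circ^Te(t)=-v_\circ^TGx(t)$, because $e+Gx\in\operatorname{im}E$. Adding the two identities, we get

$$
\ell^Tx(t)-\mathcal O_t(y)=v_\circ^Tw(t)+\int_0^tu(t-s)^Tw(s)\,ds+u(t)^TEx(0).\tag{5}
$$

The last term tends to zero uniformly, and the bound follows. ∎

### B. The dual solution as the output of an inner system

A stable rational matrix is *inner* if it is an isometry at each point of the imaginary axis. The next estimate is a case of the bound in [13]. A short proof is in the Appendix.

**Lemma 2.** The impulse response of an inner matrix of McMillan degree at most $n$ has total variation at most $2n+1\le3n$.

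Take $v$ from Proposition 1(a) and write $v=v_\circ\delta_0+v_+$, with $v_+$ carried by $(0,\infty)$. Let $V$ be the span of the values of $v_+$, and let $X=E^TV$.

On $(0,\infty)$ we have $(E^Tv_+)'=G^Tv_+$. A functional vanishing on $X$ annihilates the left side, so $G^TV\subseteq X$. Moreover, $z=E^Tv_+$ is a finite measure whose derivative is a finite measure. It is therefore an integrable function of bounded variation. The terms of (2) at the origin give

$$
E^Tv_\circ=0,\qquad z_0:=z(0+)=G^Tv_\circ+\ell .\tag{6}
$$

If $X=0$, Proposition 1(b) with $u=0$ proves Theorem 1. Otherwise $1\le\dim X\le n$. Since $\Delta$ increases with $n$, we may assume in proving Theorem 1(a) that $\dim X=n$.

**Removing redundant coordinates.** The quotient of $V$ by $V\cap\ker E^T\cap\ker G^T$ embeds in $X\times X$, so its dimension $m$ is at most $2n$. Choose an Auerbach basis for the quotient norm of $|\cdot|_*$, and lift its elements to unit vectors of $V$. This gives linear maps $\pi:V\to\mathbb R^m$ and $\Lambda:\mathbb R^m\to V$ with

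$$
\pi\Lambda=I,\qquad|\pi\zeta|\le\sqrt m\,|\zeta|_*,\qquad|\Lambda\xi|_*\le\sqrt m\,|\xi| .\tag{7}
$$

On $V$ we have $E^T=E_0\pi$ and $G^T=G_0\pi$, where $E_0,G_0:\mathbb R^m\to X$ and $E_0$ is onto. Put $\bar v=\pi v_+$.

**The associated LTI system.** Let $C_l$ be the pseudoinverse of $E_0$, and let $D_l$ be an isometry onto $\ker E_0$. Then $D_l^TC_l=0$. With $A_l=G_0C_l$, $B_l=G_0D_l$ and $g=D_l^T\bar v$, we have

$$
\dot z=A_lz+B_lg,\qquad\bar v=C_lz+D_lg .
$$

This is the representation used in [1], restricted to the subspace that $v$ visits. The matrices $B_l,D_l$ may be empty.

The pair $(A_l,B_l)$ is stabilizable. Indeed, suppose $\zeta^*A_l=\lambda\zeta^*$, $\zeta^*B_l=0$ and $\operatorname{Re}\lambda\ge0$. Then $\zeta^*z$ is an integrable multiple of $e^{\lambda t}$, so it is zero. The values of $z$ span $X$, so $\zeta=0$.

Since $C_l$ is injective, the Riccati equation

$$
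A_l^TP+PA_l-PB_lB_l^TP+C_l^TC_l=0
$$

has a solution $P>0$ for which $A_c=A_l-B_lB_l^TP$ is Hurwitz. With $C_c=C_l-D_lB_l^TP$ we obtain

$$
A_c^TP+PA_c+C_c^TC_c=0,\qquad D_l^TC_c+B_l^TP=0.\tag{8}
$$

Put $q=g+B_l^TPz$. Then $\dot z=A_cz+B_lq$ and $\bar v=C_cz+D_lq$. Equivalently,

$$
\bar v=h_0+\mathcal N*q,\qquad h_0(t)=C_ce^{A_ct}z_0,\qquad\mathcal N=D_l\delta_0+h_1,\qquad h_1(t)=C_ce^{A_ct}B_l .\tag{9}
$$

The identities (8) and $D_l^TD_l=I$ are the standard conditions for $\hat{\mathcal N}$ to be inner. Thus $\|\mathcal N\|\le3n$.

They also give $(Pz)'=-A_c^TPz-C_c^T\bar v$. Since $z$ is bounded, it follows that

$$
B_l^TPz(t)=\int_{(t,\infty)}h_1(s-t)^T\bar v(ds)\quad\text{for almost all }t.
$$

The definition of $q$ and (9) now yield

$$
\|q\|\le3n\|\bar v\|,\qquad\|h_0\|\le10n^2\|\bar v\| .\tag{10}
$$

### C. A finite rank operator that almost commutes with the dynamics

We want to replace $q$ in (9) by an exponential polynomial of low order, while controlling the norm of the result.

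Let $\lambda_j=a_j+i\omega_j$, $j=1,\dots,n$, be a list closed under conjugation, with $a_1\ge\dots\ge a_n>0$. Let $\mathcal E$ be the space of scalar functions on $[0,\infty)$ annihilated by $\prod_j(d/dt+\lambda_j)$.

**Proposition 2.** Let $d\ge1$ and $\gamma\in(0,1)$. There is a family $(k_t)_{t\ge0}$ of real exponential polynomials, continuous in $t$ and of order at most $(2nd\Delta/\gamma)^C$, such that the operator $\Psi\mu=\int k_t\,\mu(dt)$ satisfies

1. $\|k_t\|\le K_d+\gamma$ for all $t$;
2. $\|\Psi h-h\|\le\gamma\|h\|$ for all $h\in\mathcal E$;
3. $\|\Psi(h*\mu)-h*\Psi\mu\|\le\gamma\|h\|\,\|\mu\|$ for all $h\in\mathcal E$ and all finite measures $\mu$ on $[0,\infty)$.

We use the classical Takenaka–Malmquist basis. Put

$$
g_j(t)=a_je^{-\lambda_jt},\qquad\beta_j=\delta_0-2g_j,\qquad\Pi_j=\beta_1*\dots*\beta_j,\qquad\Pi_0=\delta_0 .
$$

Each $\hat\beta_j$ is inner. The functions $(2/a_j)^{1/2}\Pi_{j-1}*g_j$ form an orthonormal basis of $\mathcal E$ in $L^2$. The Cauchy–Schwarz inequality then gives, for $h\in\mathcal E$,

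$$
|h(0)|^2\le\|h\|_{L^2}^2\sum_j2a_j,\qquad|\hat h(i\xi)|^2\le\|h\|_{L^2}^2\sum_j\frac{2a_j}{|i\xi+\lambda_j|^2}.\tag{11}
$$

These inequalities hold for every finite list of exponents in the open right half-plane.

**Lemma 3.** Let $\Omega=-\Omega$ be a non-empty set of at most $n$ real numbers. There is a real function $\kappa$ on $[0,\infty)$, a combination of at most $\Delta^2$ functions $e^{(-1+i\xi)t}$, such that

$$
\int_0^\infty\kappa(t)e^{i\omega t}dt=1\quad(\omega\in\Omega),\qquad\|\kappa\|\le K_d,\qquad\int_0^\infty t|\kappa(t)|\,dt\le2dK_d .
$$

*Proof.* Let $\mathcal T$ be the space of real functions in the span of $e^{i\omega t}$, $\omega\in\Omega$. For $p\in\mathcal T$ put $I(p)=\int_0^\infty p^{2d}e^{-t}dt$. The function $p^de^{-t/2}$ involves at most $\Delta$ exponentials, all with decay rate $1/2$. So (11) gives $p(0)^{2d}\le\Delta\,I(p)$.

Let $p_0$ minimize $I$ subject to $p(0)=1$. Then $I_0=I(p_0)\ge1/\Delta$. Put $\kappa=p_0^{2d-1}e^{-t}/I_0$, which has at most $\Delta^2$ terms. The first order condition for $p_0$ says that $\int\kappa p=p(0)$ for all $p\in\mathcal T$. This is the interpolation property. Hölder's inequality for the measure $e^{-t}dt$ gives

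$$
\|\kappa\|\le I_0^{-1/(2d)}\le K_d,\qquad\int t|\kappa|\,dt\le K_d\,((2d)!)^{1/(2d)}\le2dK_d .\qquad∎
$$

**Lemma 4.** Let $\kappa$ be as in Lemma 3, $T\ge1$ and $\gamma\in(0,1)$. There is a family $(\kappa^t)_{0\le t\le T}$ of real exponential polynomials, continuous in $t$ and of order at most $(2d\Delta T/\gamma)^C$, such that $\|\kappa^t-\kappa(\cdot-t)\|\le4\gamma$.

The proof is in the Appendix.

*Proof of Proposition 2.* Fix $\alpha\in(0,1)$, to be chosen below. We write $[\Phi,h]\mu=\Phi(h*\mu)-h*\Phi\mu$. The operators below have kernels, so their norms can be tested on the measures $\delta_t$.

*One kernel for each time scale.* Apply Lemma 3 to the frequencies $\alpha\omega_l/a_j$, $l=1,\dots,n$, and put $\kappa_j(t)=(a_j/\alpha)\kappa(a_jt/\alpha)$. Then

$$
\int\kappa_j(t)e^{i\omega_lt}dt=1\quad\text{for all }l,\qquad\|\kappa_j\|\le K_d,\qquad\int t|\kappa_j|\,dt\le\frac{2dK_d\alpha}{a_j}.
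$$

Let $u(\tau)=e^{-i\omega_l\tau}U(\tau)$, where $U$ has bounded variation on $\mathbb R$. By the first identity,

$$
(\kappa_j*u-u)(\tau)=e^{-i\omega_l\tau}\int\kappa_j(s)e^{i\omega_ls}\big(U(\tau-s)-U(\tau)\big)\,ds .
$$

Since $\|U(\cdot-s)-U\|\le s\operatorname{Var}U$, it follows that

$$
\|\kappa_j*u-u\|\le2dK_d\,\alpha\,\operatorname{Var}(U)/a_j .\tag{12}
$$

*Joining the scales.* Let $\psi_j(t)=\max(1-\alpha a_jt,0)$ for $t\ge0$, and put $\psi_0=0$, $\kappa_{n+1}=0$. The functions $\chi_j=\psi_j-\psi_{j-1}$ are non-negative, and their sum is at most one. Define

$$
\Phi\mu=\sum_{j=1}^n\kappa_j*(\chi_j\mu)=\sum_{j=1}^n(\kappa_j-\kappa_{j+1})*(\psi_j\mu).
$$

The first form shows that $\|\Phi\|\le K_d$. The second gives

$$
[\Phi,g_l]\delta_t=\sum_j(\kappa_j-\kappa_{j+1})*u_j,\qquad u_j(\tau)=\big(\psi_j(\tau)-\psi_j(t)\big)g_l(\tau-t).
$$

We bound each term in one of two ways.

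- If $j\ge l$, the Lipschitz bound for $\psi_j$ gives $\|u_j\|\le\alpha a_j/a_l\le\alpha$. The term has norm at most $2K_d\alpha$.
- If $j<l$, then $a_j\ge a_{j+1}\ge a_l$. Up to a constant phase, $e^{i\omega_l\tau}u_j(\tau)$ is, for $\tau\ge t$, the product of $a_le^{-a_l(\tau-t)}$ and a function increasing from $0$ to at most $1$. Its variation is at most $2a_l$. Applying (12) to $\kappa_j$ and to $\kappa_{j+1}$ bounds the term by $8dK_d\alpha$.

Consequently,

$$
\|[\Phi,g_l]\|\le8ndK_d\alpha .\tag{13}
$$

*From $g_l$ to all of $\mathcal E$.* By Lemma 2, every product of consecutive $\beta_l$ has norm at most $3n$. Expand $h\in\mathcal E$ as $h=\sum_jc_j\Pi_{j-1}*g_j$. Orthogonality and the bound $\sup|\Pi_{j-1}*g_j|\le3na_j$ give $|c_j|\le6n\|h\|$.

The Leibniz rule for commutators and (13) give

$$
\|[\Phi,\Pi_j]\|\le n(3n)^2\cdot16ndK_d\alpha .
$$

Since $\Pi_{j-1}*g_j=(\Pi_{j-1}-\Pi_j)/2$, we conclude that

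$$
\|[\Phi,h]\|\le864\,n^6dK_d\alpha\|h\| .
$$

Next, $\Phi\delta_0=\kappa_1$, so $\Phi h-h=[\Phi,h]\delta_0+(\kappa_1*h-h)$. By (12), $\|\kappa_1*g_j-g_j\|\le4dK_d\alpha$. The expansion of $h$ then gives $\|\kappa_1*h-h\|\le72n^3dK_d\alpha\|h\|$.

Choose $\alpha=\gamma/(2000\,n^6dK_d)$. Then $\Phi$ has properties 2 and 3 with $\gamma/2$ in place of $\gamma$.

*Finite rank.* The support of $\chi_j$ lies in $[0,1/(\alpha a_j)]$. In the time unit $\alpha/a_j$ of $\kappa_j$, this is the interval $[0,\alpha^{-2}]$. Apply Lemma 4 with $T=\alpha^{-2}$ and with $\gamma/16$ in place of $\gamma$. After rescaling, we obtain functions $\kappa_j^t$ within $\gamma/4$ of $\kappa_j(\cdot-t)$ for $t\in\operatorname{supp}\chi_j$.

Put $k_t=\sum_j\chi_j(t)\kappa_j^t$. Then $\|\Psi-\Phi\|\le\gamma/4$, which proves properties 1–3. The order is at most the sum of the orders of the $n$ families, and this has the stated form. ∎

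### D. Observer design

*Proof of Theorem 1.* (a) We continue with the objects of §B.

**Step 1.** Apply Proposition 2 to the eigenvalues of $-A_c$, with $\gamma=\varepsilon/(153n^5)$. Let $r$ be the order of the family $(k_t)$. The entries of $h_0$ and $h_1$ lie in $\mathcal E$. We let $\Psi$ act entrywise.

**Step 2.** Put $\bar u=h_0+\mathcal N*\Psi q$. This is the output of the system (9) for the input $\Psi q$ and the initial state $z_0$. Hence

$$
E_0\dot{\bar u}=G_0\bar u,\qquad E_0\bar u(0)=z_0 .\tag{14}
$$

By (9),

$$
\bar u-\Psi\bar v=(h_0-\Psi h_0)+\big(h_1*\Psi q-\Psi(h_1*q)\big).
$$

Apply properties 2 and 3 to each entry and use (10). This gives

$$
\|\bar u-\Psi\bar v\|\le m^2\gamma(10n^2+9n^2)\|\bar v\|\le76n^4\gamma\|\bar v\| .
$$

**Step 3.** Return to the original coordinates by setting

$$
u=\Psi v_++\Lambda(\bar u-\Psi\bar v).
$$

This is a $V$-valued exponential polynomial of order at most $r+n$, and $\pi u=\bar u$. By (6) and (14), the pair $(v_\circ,u)$ satisfies (3).

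Since $\Psi$ has a scalar kernel, property 1 gives $\|\Psi v_+\|_*\le(K_d+\gamma)\|v_+\|_*$. Using (7), we obtain

$$
\|u\|_*\le(K_d+\gamma+152n^5\gamma)\|v_+\|_*\le(K_d+\varepsilon)\|v_+\|_* .
$$

We have $K_d\ge1$ and $|v_\circ|_*+\|v_+\|_*\le\sigma^*$. By Proposition 1(b), the observer (4) is therefore $(K_d+\varepsilon)$-optimal and has the required order.

(b) Take $\varepsilon=1/4$. For $2\le K<4$ take $d=2n$. Then $\Delta\le2^{3n}$ and $K_d\le2^{3/4}<7/4$.

For $K\ge4$ take $d=\lceil8n/K^2\rceil$. Then

$$
K_d^2\le e(1+n/d)\le e(1+K^2/8)\le(K-1)^2 .
$$

If $d=1$, then $\Delta=n$. Otherwise $d\le16n/K^2$ and $\Delta\le K^{2d}\le\exp(32n\log K/K^2)$. In every case (a) gives the claim. ∎

**Remark 1.** By (5), the error of these observers tends to zero in the absence of noise, for every initial state. If the noise lies in $sW$, the same observer has asymptotic error at most $s(K_d+\varepsilon)\sigma^*$. Thus the noise level need not be known.

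### E. Systems that require exponential memory

A bank of oscillators can imitate a very long delay, provided that it carries one pulse at a time. We chain $k$ such banks, on increasing time scales. The quantity to be estimated is then close to a sum of $k$ delayed measurements. An observer with little memory must forget some measurement at every scale, and we arrange for the resulting ambiguity to double from each scale to the next.

**Parameters.** Fix integers $k,B\ge1$ and put $N=2^kB$, $T_0=1$, $\theta_0=1$. For $j=1,\dots,k$ define

$$
\tau_j=NT_{j-1},\qquad R_j=2^{k+2}\tau_j,\qquad T_j=2\tau_j+2R_j,
$$

$$
\theta_j=(2/3)^{k-j},\qquad\gamma_j=2^{-j}\theta_j,\qquad\mu_j=2^{j+1}/R_j .
$$

Note that $\gamma_j=2^{-k}(4/3)^{k-j}\ge2^{-k}$ and $T_k\le(2^{2k+4}B)^k$.

Let $\bar\omega=2^{k+2}$. Define the pulse $\phi$ by $\phi(t)=\sin(\bar\omega t)/(\bar\omega t)$ for $|t|<1/2$, with $\phi(0)=1$, and by $\phi(t)=0$ elsewhere. Write $\phi_a=\phi(\cdot-a)$.

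**Lemma 5.** There are skew-symmetric matrices $S_j$ and unit vectors $c_j$, $j=1,\dots,k$, whose sizes sum to at most $C4^kk(k+\log B)$, such that

$$
|c_j^Te^{S_jt}c_j-\phi(t)|\le\gamma_j\qquad(|t|\le T_k).
$$

The proof is in the Appendix.

**The system.** For $j=1,\dots,k$ let

$$
\dot x_j=(S_j-R_j^{-1}I)x_j+f_j,\qquad b_j=c_j^Tx_j,\qquad b_j^-=c_j^Te^{-S_j\tau_j}x_j ,
$$

and put $b_0^-=0$. The outputs and the quantity to be estimated are

$$
y_j=b_{j+1}-b_j^-+\eta_j\quad(0\le j<k),\qquad\ell^Tx=b_k^- .
$$

The noise set is the ellipsoid

$$
W=\Big\{(f,\eta):\ \sum_{j=1}^k\theta_j\frac{|f_j|^2}{\mu_j^2}+\sum_{j=0}^{k-1}\frac{\eta_j^2}{9\theta_j}\le6\Big\}.
$$

Both $\sum_{j=1}^k\theta_j$ and $\sum_{j=0}^{k-1}\theta_j$ are at most $3$. So $W$ contains every $(f,\eta)$ with

$$
|f_j|\le\mu_j,\qquad|\eta_j|\le3\theta_j\qquad\text{for all }j.\tag{15}
$$

**Lemma 6.** For this system, $\sigma^*\le60$.

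*Proof.* Admissible noise satisfies $|\eta_j|\le3\sqrt{6\theta_j}$ and $|f_j|\le\bar\mu_j:=\mu_j\sqrt{6/\theta_j}$. Uniformly over admissible trajectories, $|x_j(t)|\le R_j\bar\mu_j+o(1)$ as $t\to\infty$. Hence $|\dot x_j-S_jx_j|\le2\bar\mu_j+o(1)$. Since $e^{S_jt}$ is orthogonal and $2\mu_j\tau_j=2^{j-k}\le\theta_j$, we get

$$
|b_j^-(t)-b_j(t-\tau_j)|\le2\bar\mu_j\tau_j+o(1)\le\sqrt{6\theta_j}+o(1).
$$

Put $t_j=t-\tau_{j+1}-\dots-\tau_k$, so that $t_k=t$. Then

$$
b_k^-(t)-\sum_{j=0}^{k-1}y_j(t_j)=\sum_{j=1}^k\big(b_j^-(t_j)-b_j(t_j-\tau_j)\big)-\sum_{j=0}^{k-1}\eta_j(t_j).
$$

Over either index range, $\sum\sqrt{\theta_j}\le(1-\sqrt{2/3})^{-1}<5.5$. The observer $\sum_jy_j(t_j)$ therefore has error at most $22\sqrt6<60$. ∎

**Proposition 3.** Let $\rho\ge\max(60,2^k/7)$. Every observer for this system with $\operatorname{mem}_\rho(\mathcal O)<B$ has $\sigma(\mathcal O)\ge2^{k-1}$.

*Proof.* There is $t_*$ such that, at each integer time $t\ge t_*$, the records fall into at most $2^B$ classes of diameter at most $\sigma^*/\rho\le1$.

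Call a measurable signal $y$ *tame* if $|y_j|\le2^j$ for all $j$. Tame signals are records, because $\sum_{j<k}4^j/\theta_j\le4^k\le54\rho^2$. Let $e_j$ be the unit vector of channel $j$. For convenience we add a channel $k$, which the observer does not see.

*Blocks.* For $0\le j\le k$, let $\mathcal L_j$ be the set of signals $u$ on $[0,T_j)$ with the following properties. The channels above $j$ vanish. There are trajectories $x_1,\dots,x_j$, zero at both ends of the interval and driven by noises $|f_i|\le\mu_i$, such that

$$
|u_i-b_{i+1}+b_i^-|\le\theta_i+\theta_{i+1}\quad(i<j),\qquad|u_j+b_j^-|\le\theta_j .\tag{16}
$$

Then $\mathcal L_j=-\mathcal L_j$. Since $\theta_i+\theta_{i+1}\le3\theta_i$, condition (15) shows that the visible channels of an element of $\mathcal L_k$ form an admissible output.

*Passing a pulse through a bank.* Let $j\ge1$. Let $Y$ be a signal on $[0,T_j)$ that is a concatenation of $N$ elements of $\mathcal L_{j-1}$ on $I_j=[R_j,R_j+\tau_j)$, and is zero elsewhere. Suppose $\phi_a$ vanishes outside $I_j$. We claim that

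$$
Y\pm2^j\big(\phi_ae_{j-1}-\phi_{a+\tau_j}e_j\big)\in\mathcal L_j .\tag{17}
$$

For $x_1,\dots,x_{j-1}$, concatenate the trajectories of the $N$ blocks and extend them by zero. For $x_j$ take

$$
x_j(t)=\pm2^j\,\varpi(t)\,e^{S_j(t-a)}c_j .\tag{18}
$$

Here $\varpi$ rises linearly from $0$ to $1$ on $[0,R_j]$, equals $1$ on $[R_j,R_j+2\tau_j]$, and falls linearly to $0$ at $T_j$. The required noise has $|f_j|\le2^j\cdot2/R_j=\mu_j$. Since $\varpi=1$ on the supports of both pulses, Lemma 5 gives

$$
|b_j\mp2^j\phi_a|\le\theta_j,\qquad|b_j^-\mp2^j\phi_{a+\tau_j}|\le\theta_j .
$$

Together with (16) for the $N$ blocks, these inequalities prove (17).

*The induction.* A *list* is a finite sequence of pairs $(p,s)$, where $s=\pm1$ and the $p$ are tame records of one common integer length at least $t_*$. We prove the following statement for $0\le j<k$.

> $(P_j)$ For every list of at most $2^{k-j}$ pairs there are $a\in[\frac12,T_j-\frac12]$ and tame signals $u\in\mathcal L_j$ and $u'\in\mathcal L_j+2^{j+1}\phi_ae_j$ such that $\operatorname{dist}(p\cdot su,\ p\cdot su')\le2^j-1$ for every pair $(p,s)$ in the list.

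For $j=0$ take $a=1/2$ and $u=u'=\phi_ae_0$. Both $u$ and $u'-2\phi_ae_0=-u$ lie in $\mathcal L_0$.

Now let $1\le j\le k$, assume $(P_{j-1})$, and take a list of at most $2^{k-j}$ pairs. We build a binary tree of signals of depth $N$. Its root is the zero signal of length $R_j$. At a node $y$, apply $(P_{j-1})$ to the list of all pairs $(p\cdot sy,\pm s)$, which has at most $2^{k-j+1}$ members. This gives $u_y$ and $u'_y$. The children of $y$ are $y\cdot u_y$ and $y\cdot(-u_y)$.

Assign to each leaf $y$ the classes of the records $p\cdot sy$, for all pairs in the given list. There are $2^N$ leaves and at most $2^{2^{k-j}B}<2^N$ assignments. So two leaves receive the same one. If $y$ is their last common ancestor, they have the form

$$
y\cdot u_y\cdot z^+\qquad\text{and}\qquad y\cdot(-u_y)\cdot z^- .
$$

Define

$$
y^+=y\cdot u'_y\cdot z^+,\qquad y^-=y\cdot(-u'_y)\cdot z^- .
$$

By the choice of $u_y$ and $u'_y$, each record $p\cdot sy^\pm$ is within $2^{j-1}-1$ of the record formed from the corresponding leaf. The two leaf records are within distance $1$ of each other. Hence, for every pair in the list,

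$$
\operatorname{dist}(p\cdot sy^+,\ p\cdot sy^-)\le2^j-1 .\tag{19}
$$

Extend $y^\pm$ by zero to $[0,T_j)$. For one and the same position $a$, the signals $y^\pm\mp2^j\phi_ae_{j-1}$ have the form of $Y$ in (17). Therefore

$$
y^\pm\mp2^j\phi_{a+\tau_j}e_j\in\mathcal L_j .\tag{20}
$$

If $j<k$, put

$$
u=y^-+2^j\phi_{a+\tau_j}e_j,\qquad u'=y^++2^j\phi_{a+\tau_j}e_j .
$$

Both signals are tame. By (20), $u\in\mathcal L_j$ and $u'\in\mathcal L_j+2^{j+1}\phi_{a+\tau_j}e_j$. They arise from the two signals in (19) by appending the same continuation, so (19) holds for them too. This proves $(P_j)$.

*The last level.* For $j=k$ use the single pair $(0,1)$, where the zero record has any integer length $t\ge t_*$. By (20), both $0\cdot y^+$ and $0\cdot y^-$ are admissible outputs. By (18), the corresponding values of $\ell^Tx$ at time $t+a+\tau_k$ are $2^k$ and $-2^k$. By (19), the two estimates at that time differ by less than $2^k$. One of them is thus wrong by at least $2^{k-1}$. As $t$ can be arbitrarily large, $\sigma(\mathcal O)\ge2^{k-1}$. ∎

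*Proof of Theorem 2.* Let $k$ be the least integer with $2^{k-1}>60K$. Then $2^k\le240K$, so Proposition 3 applies with $\rho=60K$. By Lemma 6, every $K$-optimal observer has error at most $60K<2^{k-1}$. Hence $\operatorname{mem}_{60K}(\mathcal O)\ge B$.

By Lemma 5, the number of states is at most $C_1K^2\log K\,(\log K+\log B)$, with an absolute constant $C_1$. If $n\ge2C_1K^2\log^2K$, this number is at most $n$ for

$$
B=\Big\lfloor\exp\frac{n}{2C_1K^2\log K}\Big\rfloor .
$$

To reach exactly $n$ states, add decoupled, stable, unobserved states, and add the squares of their noises to the quadratic form defining $W$. This affects neither Lemma 6 nor Proposition 3.

Finally, by Lemma 1, a $K$-optimal linear observer has order at least $B/\log_2(1+28800K^3)$. This is at least $\sqrt B$ if the constant $C$ in the hypothesis is large enough. ∎

## IV. Conclusions

For noise of bounded energy, $n$ states give an exactly optimal observer [1], [2]. When the same kind of quadratic bound is imposed at each instant, any fixed accuracy factor requires, on some stable systems, memory exponential in $n$. For $K\ge2$ and $n\ge CK^2\log^2K$, the worst-case exponent is $n/K^2$ up to a factor $O(\log K)$. Stable LTI observers attain it for all DAEs with finite minimax error, so nonlinearity and time variation can improve this exponent by at most $O(\log^2K)$.

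We have not determined the exact power of $\log K$. Our construction starts from a solution of the dual problem, and we make no claim about the cost of computing it. For nonlinear observers the lower bound counts bits; it does not bound the number of real states held with unlimited precision.

## Appendix

*Proof of Lemma 2.* The direct term has norm at most one. Take a balanced minimal realization $(\mathsf A,\mathsf B,\mathsf C)$ of the strictly proper part. The Hankel singular values do not exceed the $H^\infty$ norm of the inner matrix, so both Gramians have trace at most $n$. With $|\cdot|_F$ the Frobenius norm,

$$
\int_0^\infty|\mathsf Ce^{\mathsf At}\mathsf B|\,dt\le2\int_0^\infty|\mathsf Ce^{\mathsf As}|_F\,|e^{\mathsf As}\mathsf B|_F\,ds\le2n
$$

by the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.* Let $\xi_1,\dots,\xi_M$ be the frequencies of $\kappa$, where $M\le\Delta^2$. They form a symmetric set. Applying (11) to the left shifts of $\kappa$ gives $\sup|\kappa|^2\le2M\|\kappa\|_{L^2}^2$. Since $\|\kappa\|_{L^2}^2\le K_d\sup|\kappa|$, we get $\|\kappa\|_{L^2}^2\le2MK_d^2$. By (11) again,

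$$
|\hat\kappa(i\xi)|^2\le4MK_d^2\sum_{l=1}^M\frac1{1+(\xi-\xi_l)^2}.\tag{21}
$$

Put $L=T+2\pi+2dK_d/\gamma$ and $R=4M^2K_d^2L/\gamma^2$. Let $\Gamma$ be the set of points of $(2\pi/L)\mathbb Z$ within distance $R$ of some $\xi_l$. It is symmetric, and $|\Gamma|\le MRL$. Fix $t\in[0,T]$. We approximate $\kappa(\cdot-t)$ in three steps.

First, let $p(\tau)=\sum_{j\ge0}\kappa(\tau+jL-t)$ on $[0,L)$, and let $p=0$ elsewhere. By the moment bound of Lemma 3,

$$
\|p-\kappa(\cdot-t)\|\le2\int_{L-T}^\infty|\kappa|\le2\gamma .
$$

Second, truncate the Fourier series of $p$ to

$$
p_\Gamma(\tau)=\frac1L\sum_{\xi\in\Gamma}\hat\kappa(i\xi)e^{i\xi(\tau-t)} .
$$

For each $l$, the sum of $(\xi-\xi_l)^{-2}$ over the lattice points outside $\Gamma$ is at most $2R^{-2}+L/(\pi R)\le L/R$. The Cauchy–Schwarz inequality, Parseval's identity and (21) give

$$
\|p-p_\Gamma\|_{L^1(0,L)}^2\le\sum_{\xi\notin\Gamma}|\hat\kappa(i\xi)|^2\le\frac{4M^2K_d^2L}{R}=\gamma^2 .
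$$

Third, replace the indicator of $[0,L)$ by

$$
\vartheta(\tau)=e^{-J\tau/L}\sum_{j<J}\frac{(J\tau/L)^j}{j!},\qquad J=\big\lceil(K_d|\Gamma|/\gamma)^2\big\rceil .
$$

We have $\vartheta(\tau)=\Pr(Z>\tau)$, where $Z$ is a sum of $J$ independent exponential variables of mean $L/J$. Thus $\|\vartheta-1_{[0,L)}\|=\mathbb E|Z-L|\le L/\sqrt J$. Since $\sup|p_\Gamma|\le K_d|\Gamma|/L$, this step costs at most $\gamma$.

The functions $\kappa^t=\vartheta p_\Gamma$ are real, continuous in $t$ and within $4\gamma$ of $\kappa(\cdot-t)$. They form a family of order at most $J|\Gamma|$. As $K_d\le\Delta$, this is at most $(2d\Delta T/\gamma)^C$. ∎

*Proof of Lemma 5.* Fix $j$. Choose $\omega_1,\dots,\omega_\nu$ independently and uniformly in $[0,\bar\omega]$, and put $\varphi(t)=\nu^{-1}\sum_l\cos\omega_lt$. Then $\varphi(t)=c_j^Te^{S_jt}c_j$, where $S_j$ is block diagonal with $2\times2$ rotation generators of frequencies $\omega_l$, and $c_j=\nu^{-1/2}(1,0,\dots,1,0)^T$.

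The mean of $\varphi(t)$ is $\sin(\bar\omega t)/(\bar\omega t)$. It differs from $\phi(t)$ by at most $2/\bar\omega\le\gamma_j/2$. The function $\varphi-\mathbb E\varphi$ is even and $2\bar\omega$-Lipschitz. It therefore suffices to bound it by $\gamma_j/4$ on a grid in $[0,T_k]$ of spacing $\gamma_j/(8\bar\omega)$.

This grid has at most $2^{2k+6}T_k$ points. By Hoeffding's inequality, the bound fails at a given point with probability at most $2\exp(-\nu\gamma_j^2/32)$. Hence a suitable choice exists for

$$
\nu=\big\lceil32\gamma_j^{-2}\log(2^{2k+8}T_k)\big\rceil .
$$

Finally, $\sum_j\gamma_j^{-2}\le3\cdot4^k$ and $\log T_k\le Ck(k+\log B)$. ∎
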